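# A UNIVERSAL UPPER CLASS TEST FOR EMPIRICAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,X_2,\dots$ be independent points of the unit cube in $\mathbb R^d$, with a common density bounded away from $0$ and $\infty$. For any collection of sample sizes $n$ and axis-parallel boxes $B$, prescribe upper or lower limits for the number of $X_1,\dots,X_n$ in $B$. No monotonicity, smoothness or growth is required of the limits. We show that the probability that some limit is ever reached is comparable to $\min(1,\Sigma)$, where $\Sigma$ is an explicit series. The constants depend only on $d$ and the bounds on the density. The tails of the same series decide whether limits are reached for infinitely many $n$. This gives an upper class test for the weighted uniform empirical process with any weight and any norming sequence. For uniform observations we evaluate the test for James's weights and for Csáki's standardized statistic, under mild conditions on the norming, and for the largest empty box.

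*Key words and phrases.* Weighted empirical distribution functions, upper class, integral test, boundary crossing, law of the iterated logarithm.

## 1. Introduction

Let $F_n$ be the empirical distribution function of $n$ independent uniform variables, and put $\Gamma_n(t)=n^{1/2}(F_n(t)-t)$. James (1975) studied positive weights $w$ on $(0,1)$ that are bounded on interior intervals, with $t^{1/2}w(t)$ increasing near $0$ and $(1-t)^{1/2}w(t)$ decreasing near $1$. He proved that if

$$\int_0^1\frac{w^2(t)}{\log\log(1/(t(1-t)))}\,dt<\infty,\tag{1.1}$$

then $w\Gamma_n$ obeys the functional law of the iterated logarithm. In particular

$$\limsup_{n\to\infty}\ \sup_t\frac{w(t)|\Gamma_n(t)|}{(2\log\log n)^{1/2}}=\sup_t w(t)(t(1-t))^{1/2}\quad\text{a.s.}\tag{1.2}$$

If (1.1) fails, the upper limit is infinite.

The core of his proof is a criterion for a boundary of the form $\varepsilon(\log\log n)^{1/2}/w(t)$ to be crossed only finitely often. The question behind it is more general: *which* boundaries, as functions of both $n$ and $t$, does the empirical distribution eventually stay within?

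This question has been answered one family of boundaries at a time:

- Chung (1949) and Adler and Brown (1986) treated boundaries constant in $t$.
- Robbins and Siegmund (1972) and Kiefer (1972) treated extreme order statistics.
- Csáki (1977) and Einmahl and Mason (1985) treated the standardized process.
- Stute (1982) and Mason, Shorack and Wellner (1983) treated increments.
- Devroye (1981) and Deheuvels, Einmahl, Mason and Ruymgaart (1988) treated spacings.

Some of these results are integral tests, and others identify a leading constant. Each requires a special form or some regularity of the boundary. Alexander and Talagrand (1989) extended the law of the iterated logarithm to Vapnik–Červonenkis (VC) classes, again at the level of the leading term.

We give one criterion for all boundaries. It covers counts in arbitrary boxes, both tails, and every range of deviations from the Gaussian to the Poisson, for observations whose density on the cube is bounded above and below. The criterion is a series with two parts. The first is the chance that a single observation causes a crossing, which is the mechanism behind (1.1). For the second, the boundary is cut into explicit dyadic cells, and each cell contributes its largest binomial tail probability. The result is not only asymptotic: the series, truncated at one, equals the crossing probability up to constant factors.

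Three earlier lines of work are closest in method.

- Chan and Lai (2006) obtain exact asymptotics and integral tests for asymptotically Gaussian fields, including multivariate empirical processes. They work in the moderate deviation range, with regular boundaries.
- Khoshnevisan, Levin and Méndez-Hernández (2006) estimate, up to constants, the probability that a dynamical Gaussian walk exceeds a constant level on an arbitrary set of times. Their estimate is a covering number times a normal tail, and it is the prototype of our cell sum.
- Wiener's criterion for the heat equation (Evans and Gariepy (1982)) allows irregular boundaries for Brownian motion, but is expressed through capacities.

Our cell size goes back to the blocks of Erdős (1942), and our picture of the crossings is the clumping heuristic of Aldous (1989). To control dependence in all ranges at once, we use the Fourier–Walsh expansion and noise stability (see O'Donnell (2014)) in place of Gaussian approximation.

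Section 2 fixes notation and collects binomial and geometric lemmas. Section 3 shows that a cell behaves like a single event and that different cells are nearly uncorrelated. The theorem and its applications are in Section 4.

## 2. Preliminaries

Let $X_1,X_2,\dots$ be independent with law $\mu$ on $(0,1]^d$, on a complete probability space. We assume that $\mu$ has a density with values in $[1/\Lambda,\Lambda]$. Write $N_n(D)=\#\{i\le n:X_i\in D\}$, and let $|D|$ denote Lebesgue measure. Unless otherwise indicated, the positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and $\Lambda$.

A *box* is a set $B=I_1\times\dots\times I_d$ with $I_j=(a_j,b_j]\subset(0,1]$ and $0<|B|<1$. A *barrier* $\alpha$ consists of a box $B$, a sign, and integers $1\le k\le n$. Put $D=B$ if the sign is $+$, and $D=B^c$ if it is $-$. The barrier is *crossed* on the event

$$A_\alpha=\{N_n(D)\ge k\}.$$

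Thus the sign $-$ expresses the lower limit $N_n(B)\le n-k$. With $\alpha$ we associate

$$p=\mu(D),\quad \sigma^2=np(1-p),\quad x=k-np,\quad H=1+\frac{x_+^2}{\sigma^2+x_+},\quad \pi=P(A_\alpha).$$

Here $\pi$ is a binomial tail, and $H-1$ is, up to constants, the exponent in Bernstein's inequality. Primes denote the same quantities for a barrier $\alpha'$.

The *level* of $\alpha$ is the power of two $L$ with $L\le H<2L$. Let $r_j$ be the power of two with $r_j\le|I_j|(1-|B|)<2r_j$. Two barriers with $k\ge2$ belong to the same *cell* if they have the same sign, the same level, and the same values of

$$\lfloor L\log n\rfloor,\qquad \big(r_j,\ \lfloor La_j/r_j\rfloor,\ \lfloor Lb_j/r_j\rfloor\big),\quad j=1,\dots,d.\tag{2.1}$$

A *boundary* $\mathcal B$ is any set of barriers. Let $G_i$ be the union of the sets $D$ of those barriers in $\mathcal B$ that have $k=1$ and $n\ge i$. Define

$$\Sigma(\mathcal B)=\sum_{i\ge1}\mu(G_i)+\sum_{\text{cells }Q}\ \sup_{\alpha\in Q\cap\mathcal B}\pi_\alpha ,\tag{2.2}$$

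where an empty supremum is zero.

Uncountable boundaries cause no difficulty. Each $D$, and each $A_\alpha$ viewed in $(0,1]^{dn}$, is a finite union of nondegenerate rectangles. By the Lebesgue density theorem, any union of such rectangles differs by a null set from the union of their interiors, and hence from a countable subunion. So all our unions are measurable. Moreover, both $P(\bigcup_{\mathcal B}A_\alpha)$ and $\Sigma(\mathcal B)$ are the suprema of their values over finite subsets of $\mathcal B$.

If $x\le0$, then $\pi\ge\frac12$, since a binomial median is at least $\lfloor np\rfloor$. A barrier with $x>0$ is called

- *central* if $x\le\sigma^2/4$;
- *crowded* if $x>\sigma^2/4$ and $p\le\frac12$;
- *sparse* if $x>\sigma^2/4$ and $p>\frac12$.

In the last two cases $x<5H$. Therefore, in those cases,

$$\sigma^2<20H,\qquad n\min(p,1-p)<40H,\qquad\text{and }k<45H\text{ if }\alpha\text{ is crowded}.\tag{2.3}$$

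Let $N$ be binomial $(n,p)$ and $P_j=P(N=j)$. For $j=np+u\le n$ with $u\ge0$,

$$\frac u{\sigma^2+u}\le1-\frac{P_{j+1}}{P_j}=\frac{u+1-p}{\sigma^2+(u+1)(1-p)}\le\frac{u+1}{\sigma^2}.\tag{2.4}$$

The Kullback–Leibler exponent of the deviation $x$ is

$$K(x)=K_{n,p}(x)=\int_0^x\frac{n(x-u)\,du}{(np+u)(n(1-p)-u)}.\tag{2.5}$$

At $x=k-np$ it equals $k\log\frac k{np}+(n-k)\log\frac{n-k}{n(1-p)}$.

**LEMMA 2.1.** *If $k=np+x$ is an integer and $0\le x\le\min(Mnp,\ n(1-p)/2)$, then*

$$H\asymp1+x^2/\sigma^2,\qquad K(x)\asymp x^2/\sigma^2,\qquad \pi\asymp H^{-1/2}e^{-K(x)},$$

*with constants depending only on $M$.*

PROOF. The assumptions give $x\le C\sigma^2$, $0<k<n$ and $k(n-k)/n\asymp\sigma^2$. The first two assertions follow, and Stirling's formula gives $P_k\asymp\sigma^{-1}e^{-K(x)}$.

For small $\delta$ and $0\le i\le\delta\sigma H^{-1/2}$, (2.4) gives $P_{k+i}\ge P_k(1-i(x+i)/\sigma^2)\ge P_k/2$. This proves the lower bound on $\pi$. If $x\ge\sigma$, then (2.4) gives $\pi\le P_k(\sigma^2+x)/x$, which is the upper bound. If $x<\sigma$, use $\pi\le1$. □

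**LEMMA 2.2.** *Let $N$ be a sum of $n$ independent Bernoulli$(p)$ variables. Obtain $N^*$ by resampling each of them independently with probability $s$. If $x=k-np>0$, then*

$$P(N\ge k,\ N^*\ge k)\le3\pi e^{-sH/4}.$$

*In particular, $\pi\le3e^{-H/4}$.*

PROOF. Put $\tau=x/(\sigma^2+x)$ and $z=1+\tau/2$. By (2.4), $P(N\ge k+i)\le(1-\tau)^i\pi$. Hence

$$E[z^{N-k};N\ge k]\le\frac{\pi\tau}{1-(1-\tau)z}\le2\pi .$$

Given $N=j\ge k$, the variable $N^*-N$ is the difference of independent binomials with parameters $(n-j,sp)$ and $(j,s(1-p))$. Put $a=(n-k)p$ and $b=k(1-p)$, so that $b-a=x$ and $b\tau\le x$. Then

$$\log E[z^{N^*-N}\mid N=j]\le s\{a(z-1)-b(1-1/z)\}\le\frac{s\tau}2\Big(a-b+\frac{b\tau}2\Big)\le-\frac{s(H-1)}4 .$$

The probability in the lemma is at most $E[z^{N^*-k};N\ge k]$, and the bound follows. For the last assertion take $s=1$. □

**LEMMA 2.3.** *There is a constant $M_0$ such that, if $x,x'>0$, $n'p'\le16np$ and $H'\ge M_0H$, then $\pi'\le C\pi e^{-H'/8}$.*

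PROOF. If $\alpha$ is central, Lemma 2.1 gives $\pi\ge ce^{-CH}$. If $\alpha$ is sparse, then $\pi\ge p^n\ge e^{-2n(1-p)}\ge e^{-80H}$. In both cases the claim follows from $\pi'\le3e^{-H'/4}$.

If $\alpha$ is crowded, then $\pi\ge P_k\ge(np/k)^ke^{-2k}$. For large $M_0$, (2.3) gives $k'\ge H'/2\ge16e^4k$. Thus

$$\pi'\le(en'p'/k')^{k'}\le(np/k)^{k'}e^{-3k'}\le\pi e^{-k'}.\qquad\square$$

The next two lemmas concern the geometry of cells.

**LEMMA 2.4.** *For $\eta>0$, every cell can be split into at most $C(\eta)$ pieces with the following property. For each piece there are integers $n^\pm$ and sets $D^\pm$ such that every barrier in the piece satisfies*

$$n^-\le n\le n^+,\quad D^-\subset D\subset D^+,\quad n^+-n^-\le\frac{\eta n}H,\quad \mu(D^+\setminus D^-)\le\frac{\eta p(1-p)}H .$$

PROOF. Replace $L$ by $ML$ in the integer parts in (2.1), where $M$ is a large integer. This splits the cell into at most $M^{2d+1}$ pieces. Within a piece, $\log n$ varies by at most $1/(ML)$. The endpoints of the $j$th side vary by at most $|I_j|(1-|B|)/(ML)$, for any member $B$.

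The inner and outer boxes formed from the extreme endpoints therefore differ in volume by at most $C|B|(1-|B|)/(ML)$. Finally, $|B|(1-|B|)\le\Lambda^2p(1-p)$. □

For barriers of the same sign, let $\rho=\rho(\alpha,\alpha')$ be the correlation of $N_n(D)$ and $N_{n'}(D')$. For a measure $\nu$ put

$$\gamma_\nu(U,U')=\frac{\nu(U\cap U')^2}{\nu(U)\nu(U')},\qquad J_\nu(U,U')=\frac{\nu(U\triangle U')}{\nu(U\cup U')} .$$

We omit the subscript for Lebesgue measure. Note that $(1-J_\nu)^2\le\gamma_\nu\le1-J_\nu$. The covariance of $1_B$ and $1_{B'}$ is

$$\mu(B\cap B')\mu(B^c\cap B'^c)-\mu(B\setminus B')\mu(B'\setminus B).$$

With $\gamma_0=\min(n/n',n'/n)$, it follows that

$$\rho_+^2\le\gamma_0\,\gamma_\mu(B,B')\,\gamma_\mu(B^c,B'^c).\tag{2.6}$$

Call a barrier *small* if $|B|\le\frac12$, and *large* otherwise.

**LEMMA 2.5.** *Let $\alpha$ be a barrier. Let $\mathcal A$ be a set of barriers of one level $L$, lying in distinct cells and having the sign of $\alpha$. Suppose that $\alpha$ and the members of $\mathcal A$ are all small or all large. Then for $\kappa>0$,*

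$$\sum_{\alpha'\in\mathcal A}\rho_+^2\,e^{-\kappa(1-\rho)L}\,(|B'|/|B|)^{1/2}\le C(\kappa).$$

PROOF. Constants here may depend on $\kappa$. Put $J_0=1-\gamma_0$. By (2.6) and the bounds on the density,

$$\rho_+^2\le C\gamma_0\gamma(B,B')\gamma(B^c,B'^c),\qquad 1-\rho\ge c\max\{J_0,\ J(B,B'),\ J(B^c,B'^c)\}.$$

We bound each term by a product of factors. We then sum the supremum of each factor over the values of the corresponding entries of (2.1).

The time factor is $\gamma_0e^{-cJ_0L}$. With $y=|\log(n'/n)|$, it is at most $e^{-cLy/2}$ for $y\le1$, and at most $e^{-y-cL/2}$ for $y>1$. Its sum over the values of $\lfloor L\log n'\rfloor$ is bounded.

*Small boxes.* We have $\gamma(B,B')=\prod_j\gamma(I_j,I_j')$, and hence $J(B,B')\ge\frac12J(I_j,I_j')$ for each $j$. Also $r_j'\asymp|I_j'|$. It therefore suffices to sum, for a single side $I$, the factor

$$\gamma(I,I')\,e^{-cJL}(|I'|/|I|)^{1/2},\qquad J=J(I,I'),$$

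over the triples in (2.1).

If $J\le\frac12$, then $|I'|\asymp|I|$, and corresponding endpoints differ by at most $2J|I|$. So at most $C(i+1)^2$ triples contain such an $I'$ with $i\le JL<i+1$. Their total contribution is bounded.

Now let $J>\frac12$ and $r'\asymp2^s|I|$ with $s\in\mathbb Z$. Then $\gamma(I,I')\le C2^{-|s|}$, and at most $CL^2\max(1,2^{-s})$ triples contain an interval that meets $I$. The contribution is at most $CL^2e^{-cL/2}\sum_s2^{-|s|/2}\le C$.

*Large boxes.* Put $u=1-|B|$, $u'=1-|B'|$ and $J=J(B^c,B'^c)$. Here $|B'|\asymp|B|$, so it suffices to sum $\gamma(B^c,B'^c)e^{-cJL}$. We have $r_j'\asymp u'$, $a_j'\le u'$ and $1-b_j'\le u'$.

If $J\le\frac12$, then $u'\asymp u$, and corresponding endpoints differ by at most $2|B\triangle B'|\le4Ju$. So at most $C(i+1)^{2d}$ systems of triples occur with $i\le JL<i+1$, and their contribution is bounded.

If $J>\frac12$ and $u'\asymp2^su$, then $\gamma(B^c,B'^c)\le C2^{-|s|}$, and at most $CL^{2d}$ systems occur. Their contribution is at most $CL^{2d}e^{-cL/2}\sum_s2^{-|s|}\le C$. □

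## 3. Behavior within and between cells

We use one standard consequence of Dudley's entropy bound; see van der Vaart and Wellner (1996, Sections 2.2 and 2.6). Let $\mathcal R$ be a class of subsets of an $m$-point set with VC dimension at most $v$, and let $\varepsilon_i$ be independent random signs. Then

$$E\exp\Big(t\max_{R\in\mathcal R}\Big|\sum_{i\in R}\varepsilon_i\Big|\Big)\le2e^{C(v)t^2m},\qquad t>0.\tag{3.1}$$

**LEMMA 3.1.** *If $\mathcal A$ is a finite subset of a cell, then $P(\bigcup_{\mathcal A}A_\alpha)\le C\max_{\mathcal A}\pi_\alpha$.*

PROOF. We may assume that $x>0$ throughout $\mathcal A$. Apply Lemma 2.4 with $\eta=1/200$. Split each piece further according to the three types, and according to whether $p\le\frac12$. It suffices to treat one of the resulting parts. Let $A$ be the union of its events.

*Crowded barriers.* Choose $\alpha$ with the least $k$. Then $A\subset F=\{N_{n^+}(D^+)\ge k\}$. On $F$, select at random $k$ of the indices $i\le n^+$ for which $X_i\in D^+$. The selected set is uniform among the $k$-subsets of $\{1,\dots,n^+\}$, and the selected points are independent with law $\mu(\cdot\mid D^+)$. Hence

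$$\pi\ge P(F)\Big(\frac p{\mu(D^+)}\Big)^k\binom nk\Big/\binom{n^+}k .$$

By (2.3), the power is at least $1-45\eta$. If $n^+>n$, then $H\le\eta n$, so $k\le n/2$. The ratio of binomial coefficients is then at least $1-2k\eta/H\ge1-90\eta$. Thus $\pi\ge P(F)/4$.

*Sparse barriers.* Choose $\alpha$ with the greatest $n-k$. Then $A\subset F=\{N_{n^-}((D^+)^c)\le n-k\}$. Condition on which of the first $n^-$ points lie in $D^+$. By (2.3), the conditional mean of the nonnegative integer $N_n(D^c)-N_{n^-}((D^+)^c)$ is at most

$$2n\mu(D^+\setminus D^-)+(n^+-n^-)(1-p)\le80\eta<\tfrac12 .$$

So this integer vanishes with conditional probability at least $\frac12$, and $\pi\ge P(F)/2$.

*Central barriers.* Choose $\alpha$ with the least $x$. We may assume that $\sigma$ exceeds a large constant, since otherwise $\pi\ge c$ by Lemma 2.1. Put $\theta=H^{1/2}/\sigma$. Then $\theta\le C$, $\theta\ge1/\sigma$ and $\theta\ge cx/\sigma^2$.

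If $p\le\frac12$, put $\omega=1$, $S^\pm=D^\pm$, and $S'=D'$ for each $\alpha'$ in the part. Otherwise put $\omega=-1$, $S^\pm=(D^\mp)^c$ and $S'=D'^c$. In either case $S^-\subset S'\subset S^+$, $\mu(S')\le\frac12$, and

$$A_{\alpha'}=\{\omega(N_{n'}(S')-n'\mu(S'))\ge x'\}.$$

Let $\mathcal G$ be generated by the indicators $1_{S^-}(X_i)$, $i\le n^-$. Put $Y=N_{n^-}(S^-)-n^-\mu(S^-)$. Direct calculation gives

$$E[N_{n'}(S')-n'\mu(S')\mid\mathcal G]=\frac{1-\mu(S')}{1-\mu(S^-)}\,Y .$$

The coefficient of $Y$ lies in $[0,1]$. Consequently

$$A\subset\{(\omega Y)_++W\ge x\},\qquad W=\max_{\alpha'}\big|N_{n'}(S')-E[N_{n'}(S')\mid\mathcal G]\big| .\tag{3.2}$$

We first bound $W$. The difference $N_{n'}(S')-N_{n^-}(S^-)$ counts the pairs $(i,X_i)$ in

$$(\{1,\dots,n'\}\times S')\setminus(\{1,\dots,n^-\}\times S^-).$$

These sets form a class whose VC dimension is bounded in terms of $d$. All of them lie in the corresponding set formed with $n^+$ and $S^+$. Let $m$ be the number of pairs in that set. Then

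$$E[m\mid\mathcal G]\le2n^-\mu(S^+\setminus S^-)+(n^+-n^-)\mu(S^+)\le C\theta^{-2}.$$

The $X_i$ are independent given $\mathcal G$. So symmetrization and (3.1) give, for every fixed $M>0$,

$$E[e^{M\theta W}\mid\mathcal G]\le2E[e^{CM^2\theta^2m}\mid\mathcal G]\le2\exp\{C\theta^{-2}(e^{CM^2\theta^2}-1)\}\le C(M).\tag{3.3}$$

Next, $\omega Y$ is a centered binomial variable with parameters $(n^-,p^*)$, say. The numbers $n^-,p^*,1-p^*$ agree with $n,p,1-p$ up to factors $1\pm\eta/H$. By (2.5) and the bound $K(x)\le CH$, its exponent differs from $K$ by $O(1)$ on $[0,x]$.

For $0<u\le x$, round $u$ up to a possible value of $\omega Y$ and apply Lemma 2.1. This gives

$$P(\omega Y\ge u)\le C(1+u/\sigma)^{-1}e^{-K(u)} .$$

Also $K(x)-K(u)\le C\theta(x-u)$ and $(1+x/\sigma)/(1+u/\sigma)\le e^{\theta(x-u)}$. A second use of Lemma 2.1 yields

$$P((\omega Y)_+\ge x-y)\le C\pi e^{C_1\theta y},\qquad y\ge0,\tag{3.4}$$

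for some constant $C_1$. For $y\ge x$ this holds because the same estimates, with $u=0$, give $1\le C\pi e^{C_1\theta x}$.

Take $M=C_1+1$. By (3.2)–(3.4),

$$P(A)\le\sum_{i\ge0}P\Big((\omega Y)_+\ge x-\frac{i+1}\theta,\ W\ge\frac i\theta\Big)\le C\pi\sum_{i\ge0}e^{C_1(i+1)-Mi}\le C\pi .\qquad\square$$

**LEMMA 3.2.** *Let $\alpha,\alpha'$ have the same sign, with $k,k'\ge2$ and $x,x'>0$. Then*

$$P(A_\alpha\cap A_{\alpha'})\le2\pi\pi'+C(\pi\pi')^{1/2}\mathcal K(\alpha,\alpha'),$$

*where*

$$\mathcal K(\alpha,\alpha')=\rho_+^2\,e^{-c(1-\rho)(H+H')}\min(H/H',H'/H).$$

PROOF. If $\rho\le0$, the conditional probability of $A_{\alpha'}$ given the indicators $1_D(X_i)$ is a nonincreasing function of them. Harris's inequality then gives the bound $\pi\pi'$. So let $\rho>0$.

*(i) Expansion.* Put $\xi_i=(1_D(X_i)-p)/(p(1-p))^{1/2}$ and $\xi_T=\prod_{i\in T}\xi_i$. By symmetry, the expansion of $1_{A_\alpha}$ in this orthonormal system has the form

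$$1_{A_\alpha}=\sum_{T\subset\{1,\dots,n\}}f_{|T|}\binom n{|T|}^{-1/2}\xi_T .$$

Here $f_0=\pi$ and $f_1=\sigma^{-1}E[N_n(D)-np;A_\alpha]$. Resampling each indicator with probability $1-r$ multiplies $\xi_T$ by $r^{|T|}$ in conditional mean. Lemma 2.2 therefore says that

$$\sum_jf_j^2r^j\le3\pi e^{-(1-r)H/4},\qquad0\le r\le1.\tag{3.5}$$

Suppose $n\le n'$, and let $\rho_0=E\xi_1\xi_1'$, so that $\rho=\rho_0(n/n')^{1/2}$. The expectation $E\xi_T\xi'_{T'}$ equals $\rho_0^{|T|}$ if $T=T'$, and vanishes otherwise. Since $\binom nj/\binom{n'}j\le(n/n')^j$, we obtain

$$P(A_\alpha\cap A_{\alpha'})\le\pi\pi'+\sum_{j\ge1}|f_jf_j'|\rho^j .\tag{3.6}$$

*(ii) The terms $j\ge2$.* With $r=\max(\rho,\frac12)$, we have $\rho^j\le4\rho^2r^j$ and $1-r\ge(1-\rho)/2$. By (3.5) and the Cauchy–Schwarz inequality, these terms sum to at most

$$12\rho^2(\pi\pi')^{1/2}e^{-(1-\rho)(H+H')/16}.$$

*(iii) The term $j=1$.* We claim that

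$$|f_1|\le C\pi^{3/4}e^{-H/32}.\tag{3.7}$$

If $\sigma\ge1$, the standardized binomial has bounded eighth moment. Hölder's inequality gives $|f_1|\le C\pi^{7/8}$, and Lemma 2.2 gives (3.7).

If $\sigma<1$ and $p>\frac12$, then $n(1-p)<2$. Hence $\pi\ge p^n\ge e^{-4}$, $H\le3$ and $|f_1|\le1$, which suffices.

Finally, let $\sigma<1$ and $p\le\frac12$, so that $np<2$. De Moivre's identity gives $\sigma f_1=(1-p)kP_k$. Using $P_k\le\pi$, $P_k\le(np)^k/k!$ and $k\ge2$, we get

$$f_1^2\le\frac{k^2P_k^2}{np}\le\pi^{3/2}\,\frac{k^2(np)^{k/2-1}}{(k!)^{1/2}}\le C\pi^{3/2}e^{-k}.$$

Since $H\le1+k$, (3.7) follows.

By (3.7) and the arithmetic–geometric mean inequality,

$$\rho|f_1f_1'|\le\pi\pi'+C\rho^2(\pi\pi')^{1/2}e^{-(H+H')/16}.$$

With (3.6) and (ii), this proves the lemma apart from the last factor of $\mathcal K$.

*(iv) The last factor.* Drop the convention $n\le n'$ and suppose instead that $H\le H'$. If $H'\le M_0H$, the factor is absorbed by $C$. If $\rho\le\frac12$, it is absorbed by decreasing $c$.

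In the remaining case, (2.6) gives $n'\le4n$ and $p'\le4p$. By Lemma 2.3,

$$P(A_\alpha\cap A_{\alpha'})\le\pi'\le C(\pi\pi')^{1/2}e^{-H'/16},$$

and this implies the assertion. □

## 4. The theorem

For a boundary $\mathcal B$, let $\mathcal B_m$ consist of its barriers with $n\ge m$.

**THEOREM.** *Let $X_1,X_2,\dots$ be independent points of $(0,1]^d$ with a common density taking values in $[1/\Lambda,\Lambda]$. There are positive constants $c,C$, depending only on $d$ and $\Lambda$, such that for every boundary $\mathcal B$*

$$c\min(1,\Sigma(\mathcal B))\le P(\text{some barrier of }\mathcal B\text{ is crossed})\le C\min(1,\Sigma(\mathcal B)).\tag{4.1}$$

*If $\Sigma(\mathcal B_m)<\infty$ for some $m$, then almost surely barriers of $\mathcal B$ are crossed at only finitely many sample sizes. Otherwise, almost surely they are crossed at infinitely many.*

PROOF. For (4.1) we may take $\mathcal B$ finite. Some barrier with $k=1$ is crossed exactly when $X_i\in G_i$ for some $i$. This has probability

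$$1-\prod_i(1-\mu(G_i))\asymp\min\Big(1,\sum_i\mu(G_i)\Big).$$

The upper bound in (4.1) now follows from Lemma 3.1.

For the lower bound it remains to treat the barriers with $k\ge2$. We may assume that all of them have $x>0$, since otherwise the probability is at least $\frac12$.

From each cell meeting $\mathcal B$, choose a barrier of $\mathcal B$ that maximizes $\pi$. Divide the chosen barriers into four groups, by sign and by whether they are small or large. Let $\mathcal A$ be the group with the greatest total probability, and put $Z=\sum_{\mathcal A}1_{A_\alpha}$. Then $EZ$ is at least a quarter of the second sum in (2.2).

Apply Lemma 2.5 at each level $L'$, and sum over levels using the last factor of $\mathcal K$. This gives

$$\sum_{\alpha'\in\mathcal A}\mathcal K(\alpha,\alpha')(|B'|/|B|)^{1/2}\le C,\qquad\alpha\in\mathcal A.$$

We now apply Schur's test. The kernel $\mathcal K$ is symmetric, and

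$$2(\pi\pi')^{1/2}\le\pi(|B'|/|B|)^{1/2}+\pi'(|B|/|B'|)^{1/2}.$$

Lemma 3.2 therefore yields $EZ^2\le2(EZ)^2+C\,EZ$. Hence

$$P(Z>0)\ge\frac{(EZ)^2}{EZ^2}\ge\frac{EZ}{2EZ+C},$$

and (4.1) is proved.

The event that crossings occur at infinitely many sample sizes is the decreasing limit of the events $\bigcup_{\mathcal B_m}A_\alpha$. The first sum in $\Sigma(\mathcal B_m)$ is $\sum_i\mu(G_{\max(i,m)})$, and each cell involves only finitely many $n$. So if $\Sigma(\mathcal B_m)$ is finite for some $m$, it tends to zero by dominated convergence, and the event is null.

Otherwise (4.1) shows that the event has probability at least $c$. It is invariant under finite permutations of the $X_i$, so it has probability one by the Hewitt–Savage law. □

**REMARK 1.** For any weight $w\ge0$ and any $\lambda_n>0$, the event $\{w(t)|\Gamma_n(t)|>\lambda_n\}$ is a union of at most two barrier events with $B=(0,t]$. The theorem thus decides whether $\sup_tw(t)|\Gamma_n(t)|>\lambda_n$ infinitely often, with no condition on $w$ or $\lambda_n$.

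Quantile transformations pull boxes back to boxes. The theorem therefore also applies to the empirical distribution function of every law on $\mathbb R$, continuous or not, and of every product law on $\mathbb R^d$.

**REMARK 2.** A confidence band for a distribution function, whose limits depend on the data through $F_n(t)$, defines a boundary; see Dümbgen and Wellner (2023) for such bands. By (4.1), whenever its error probability is small, a Bonferroni correction over cells is correct up to a constant factor. This holds for one sample size or for all sample sizes at once.

**REMARK 3.** The separate treatment of $k=1$ is necessary. Take $d=n=k=1$, and take all intervals inside $(0,\varepsilon]$. The crossing probability is $\mu((0,\varepsilon])$, while a sum over cells would diverge.

From now on $\mu$ is uniform, and constants may depend on the boundary considered. Call $\lambda_n$ *regular* if $\lambda_n\asymp(\log\log n)^{1/2}$ and $\log(\lambda_{n+1}/\lambda_n)=O(1/n)$. We first refine (1.2) to an exact test. The weight may be arbitrarily rough in the interior.

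**COROLLARY 1.** *Let $d=1$, let $w$ satisfy James's conditions including (1.1), and let $\lambda_n$ be regular. Put $s(t)=w(t)(t(1-t))^{1/2}$ and*

$$\Psi(\lambda)=\sum_{0\le j<\lambda^2}\ \sup\big\{e^{-\lambda^2/(2s^2(t))}:0<t<1,\ j\le\lambda^2t<j+1\big\}.$$

*Then $P(\sup_tw(t)|\Gamma_n(t)|>\lambda_n\text{ i.o.})$ is $0$ or $1$ according as $\sum_n\lambda_n\Psi(\lambda_n)/n$ converges or diverges.*

PROOF. James showed that $s$ is bounded and tends to $0$ at both endpoints. He also showed that (1.2) holds for nonnegative weights dominated by $w$ (his Remark 1 and Corollary 2).

Let $T=\{t:s(t)\ge\varepsilon\}$, which is bounded away from $0$ and $1$. For small $\varepsilon$, (1.2) shows that points outside $T$ eventually cause no crossing. They contribute at most $(\lambda^2+1)e^{-\lambda^2/(2\varepsilon^2)}$ to $\Psi(\lambda)$, which does not affect convergence of the series.

For $t\in T$ and large $n$, the barriers are central, with $x=\lambda_n\sigma/s(t)+O(1)$. By Lemma 2.1 and (2.5),

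$$H\asymp\lambda_n^2,\qquad\pi\asymp\lambda_n^{-1}e^{-\lambda_n^2/(2s^2(t))}.$$

Divide the sample sizes into blocks of length $\asymp n/\lambda_n^2$. On each block $\lambda_n^2$ varies by $O(1)$. For each block, divide $(0,1)$ into intervals of length $\asymp\lambda_n^{-2}$.

Each product of a block and an interval meets boundedly many cells, and conversely. So a block contributes to $\Sigma$ an amount comparable to $\lambda_n^{-1}\Psi(\lambda_n)$, with $\Psi$ restricted to $T$. Summing over blocks gives the result. □

For $w=1$ we have $\Psi(\lambda)\asymp\lambda e^{-2\lambda^2}$, and we recover Chung's series. Suppose instead that $s=1$ on a set with covering numbers $\asymp\varepsilon^{-\delta}$, and that $s\le\frac12$ elsewhere. Then the series is $\sum n^{-1}\lambda_n^{1+2\delta}e^{-\lambda_n^2/2}$.

For slowly changing boundaries that depend on the box only through its volume, $\Sigma$ becomes an integral. Fix a sign, and use either the *anchored* boxes (all $a_j=0$) or all boxes. Put, respectively,

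$$\mathcal N=\big(H\log(1/v)\big)^{d-1}\qquad\text{or}\qquad\mathcal N=v^{-1}H^{2d-1}\big(\log(1/v)\big)^{d-1}.$$

**COROLLARY 2.** *Let $0<u_n\le v_n\le\frac12$, where $\log u_n$ and $\log v_n$ have increments $O(1/n)$. For large $n$, give each box of volume $v\in[u_n,v_n]$ a threshold $k(n,v)\ge2$, measurable in $v$. Suppose that, for each $M$, the functions $H(n,v)$ and $\pi(n,v)$ change by at most a bounded factor when $\log n$ and $\log v$ change by at most $M/H$. Then crossings occur infinitely often with probability $0$ or $1$ according as*

$$\sum_n\frac1n\Big\{(H\mathcal N\pi)(n,v_n)+\int_{u_n}^{v_n}H^2\mathcal N\pi\,\frac{dv}v\Big\}\tag{4.2}$$

*converges or diverges.*

PROOF. Group the admissible pairs $(n,v)$ according to $(L,\lfloor L\log n\rfloor,\lfloor L\log v\rfloor)$. Within a cell, $\log v$ and each $\log|I_j|$ vary by $O(1/L)$. So a cell meets boundedly many groups. We claim that each nonempty group meets $\asymp\mathcal N$ cells.

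For the upper bound, there are $O(\log^{d-1}(1/v))$ choices of $(r_1,\dots,r_d)$. There are $O(L^d/v)$ choices of the entries for the left endpoints, or just one for anchored boxes. There are $O(L)$ choices for each of the first $d-1$ right endpoints. The volume then leaves $O(1)$ choices for the last.

For the lower bound, fix $v$ and put $y_j=\log(1/|I_j|)$. Consider the boxes of volume $v$ with every $y_j\ge(2d)^{-1}\log(1/v)$. Under the measure $dy_1\cdots dy_{d-1}\prod_j da_j/|I_j|$, they have total mass $\asymp v^{-1}\log^{d-1}(1/v)$. Each cell has mass $O(L^{1-2d})$, and the claim follows. For anchored boxes, omit the factors $da_j/|I_j|$.

Thus $\Sigma$ is comparable to the sum of $\mathcal N\pi$ over one point from each nonempty group. Write (4.2) as $\int\mathcal N\pi\,d\nu$, where $\nu$ gives the line $n$ the measure $n^{-1}(H\delta_{v_n}+H^2dv/v)$. About each chosen point, take the admissible pairs within logarithmic distance $M/H$, where $M$ is a large constant.

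Each such neighborhood has $\nu$-mass $\asymp1$. Indeed, it involves $\asymp n/H$ sample sizes, because $H\le n+1$. For a fixed proportion of them it contains either $v_{n'}$ or an interval of logarithmic length $1/H$.

The neighborhoods cover the admissible pairs with bounded overlap, and $\mathcal N\pi$ varies by a bounded factor on each. Hence the tails of $\Sigma$ are finite exactly when (4.2) converges. □

Our last corollary gives two applications. In the first, Gaussian and Poisson fluctuations compete at the same order.

**COROLLARY 3.** (a) *Let $d=1$, let $u_n=\kappa n^{-1}\log\log n$ with $\kappa>0$, and let $\lambda_n$ be regular. Put $h(z)=z\log z-z+1$. Then*

$$P\Big(\sup_{u_n\le t\le1/2}\frac{\Gamma_n(t)}{(t(1-t))^{1/2}}>\lambda_n\ \text{i.o.}\Big)=0$$

*if both of the series*

$$\sum_n\frac{\log n}n\,\lambda_n^3e^{-\lambda_n^2/2},\qquad\sum_n\frac{\lambda_n}n\exp\big\{-nu_n\,h\big(1+\lambda_n(nu_n)^{-1/2}\big)\big\}$$

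*converge. Otherwise the probability is $1$.*

(b) *Let $V_n$ be the supremum of the volumes of the boxes that contain none of $n$ independent uniform points of $(0,1]^d$. Then*

$$\limsup_{n\to\infty}\frac{nV_n-\log n}{\log\log n}=3d-1\quad\text{a.s.}$$

PROOF. (a) Write $\ell=\log\log n$. The barriers have $x=\lambda_n\sigma+O(1)$, and Lemma 2.1 applies to them. By (2.5), $H\asymp\lambda_n^2$ and $\pi\asymp\lambda_n^{-1}e^{-\phi(nt)}$, where

$$\phi(y)=\lambda_n^2\int_0^1\frac{(1-z)\,dz}{1+z\lambda_ny^{-1/2}}=y\,h(1+\lambda_ny^{-1/2}).$$

The integral form of $\phi$ verifies the hypothesis of Corollary 2. The endpoint term in (4.2) is dominated by the integral, so the test is

$$\sum_n\frac{\lambda_n^3}n\int_{\kappa\ell}^{n/2}e^{-\phi(y)}\,\frac{dy}y .$$

For $y\ge\ell^3$ we have $\phi(y)=\lambda_n^2/2+O(1)$. This range gives the first series.

The function $\phi$ is increasing, and $y\phi'(y)\asymp\ell$ on $[\kappa\ell,2\kappa\ell]$. Hence the integral over $[\kappa\ell,\ell^3]$ is $\asymp\ell^{-1}e^{-\phi(\kappa\ell)}$. This range gives the second series.

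(b) Use all boxes, the sign $-$, the threshold $k=n$, and $u_n=v_n=(\log n+\beta\log\log n)/n$. Then

$$H\asymp\log n,\qquad\pi=(1-v_n)^n\asymp n^{-1}(\log n)^{-\beta},$$

and Corollary 2 applies. The series (4.2) is comparable to $\sum n^{-1}(\log n)^{3d-2-\beta}$, which converges exactly when $\beta>3d-1$. A crossing at time $n$ is implied by $V_n>v_n$, and it implies $V_n\ge v_n$. □

Csáki (1977) found the leading constant for the standardized process with this cutoff as the maximum of two quantities. In (a), each of them corresponds to a series. In (b), the first-order law $nV_n/\log n\to1$ is due to Deheuvels, Einmahl, Mason and Ruymgaart (1988), and the case $d=1$ is due to Devroye (1981).
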